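# A SHORT CONVERGENCE PROOF FOR AN SQP ALGORITHM WITH NON-MONOTONE LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dai and Schittkowski established global convergence of a sequential quadratic programming (SQP) method that applies a non-monotone line search to an augmented Lagrangian. We give a short, self-contained proof of their theorem. Suppose that the Hessian approximations are uniformly positive definite, the relaxation variables stay away from one, and the iterates and multipliers are bounded. Then the primal search directions and the scaled multiplier corrections tend to zero along a common subsequence. If the Hessian approximations are also bounded, some accumulation point is a Karush-Kuhn-Tucker point. Descent follows from one complementarity inequality, and non-monotonicity is handled by taking an upper limit in the acceptance test. The lower bound previously imposed on the penalty factor of the subproblem is not needed.

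**Key words:** *SQP, nonlinear programming, non-monotone line search, augmented Lagrangian, global convergence*

**Mathematics Subject Classification:** *65K05, 90C30, 90C55*

## 1 Introduction

Let $f,g_1,\dots,g_m$ be continuously differentiable functions on $\mathbb R^n$. We study the nonlinear program

$$
\begin{array}{ll}
\text{minimize} & f(x)\\
x\in\mathbb R^n: & g_j(x)=0,\quad j\in E\doteq\{1,\dots,m_e\},\\
& g_j(x)\ge 0,\quad j\in I\doteq\{m_e+1,\dots,m\}.
\end{array}\tag{1.1}
$$

The SQP method of Schittkowski [10] obtains a primal-dual direction from a quadratic subproblem, relaxed as in Powell [6]. The step length is chosen by an Armijo test [1] for the augmented Lagrangian of Rockafellar [8]. To make the method less sensitive to noise, Dai and Schittkowski [2] replaced this test by the rule of Grippo, Lampariello and Lucidi [5], which compares a trial value with the largest of several earlier merit values. Their main result [2, Theorem 2.6] says that global convergence in exact arithmetic is preserved.

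The only earlier proof we know is the one in [2]. It takes the descent estimate and the assertion on the multipliers from [10]. It then adds three lemmas, which treat the accumulation points of the penalty parameters, the dependence of the merit function on these parameters, and sequences satisfying a max-type recursion. For unconstrained problems, Sachs and Sachs [9] and Grapiglia and Sachs [4] have simplified the theory of non-monotone line searches. They work with one fixed objective function, and the treatment of the max-type rule in [4, Corollary 3.2] relies on the separate fact that the gap between the reference value and the current value tends to zero.

Our proof uses no result from these papers. It rests on two observations.

First, the subproblem and the merit function each assign a complementary pair of multiplier and slack to every constraint. Comparing the two pairs gives a single inequality for all types of constraints, and descent follows by completing a square. The relaxation leaves no extra term to be estimated, so one hypothesis of [2] disappears.

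Second, if the directions stayed away from zero, the merit values would form a bounded sequence whose terms eventually lie a fixed amount below the maximum of their recent predecessors. The upper limit of such a sequence would be smaller than itself.

The remaining ingredients are known. The use of the penalty update to absorb the multiplier terms is due to [10], and slack variables enter the descent analysis of a related merit function in Gill, Murray, Saunders and Wright [3]. As in [2], we argue by contradiction and bound the step lengths from below in the usual way. Passing to upper limits in a recursion is a familiar device, as is rescaling an almost monotone sequence by a convergent product; for the latter, see Robbins and Siegmund [7].

Section 2 contains the algorithm and the complete proof. Section 3 compares the argument with the original one.

## 2 Analysis of the Non-Monotone SQP Algorithm

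Iteration $k$ starts from a point $x_k$, a multiplier estimate $v_k\in\mathbb R^m$, a symmetric positive definite matrix $B_k$, a factor $\varrho_k\ge0$, and a vector $r_k\in\mathbb R^m$ of positive penalty parameters. For a fixed $\varepsilon_0>0$, put $\bar I_2^{(0)}\doteq\emptyset$ and

$$
\bar I_2^{(k)}\doteq\{j\in I:\ g_j(x_k)>\varepsilon_0,\ v_k^{(j)}\le0\},\qquad k\ge1,
$$

and let $\bar I_1^{(k)}\doteq I\setminus\bar I_2^{(k)}$. A constraint in $\bar I_2^{(k)}$ may keep its gradient from an iteration $\kappa(k,j)\le k$. The subproblem is

$$
\begin{array}{ll}
\text{minimize} & \frac12d^TB_kd+\nabla f(x_k)^Td+\frac12\varrho_k\delta^2\\
d\in\mathbb R^n,\ \delta\in[0,1]: & \nabla g_j(x_k)^Td+(1-\delta)g_j(x_k)=0,\quad j\in E,\\
& \nabla g_j(x_k)^Td+(1-\delta)g_j(x_k)\ge0,\quad j\in\bar I_1^{(k)},\\
& \nabla g_j(x_{\kappa(k,j)})^Td+g_j(x_k)\ge0,\quad j\in\bar I_2^{(k)}.
\end{array}\tag{2.1}
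$$

Let $(d_k,\delta_k)$ be a solution and $u_k$ a corresponding multiplier vector. We write the constraint values at this solution as

$$
t_k^{(j)}\doteq (a_k^{(j)})^Td_k+\theta_k^{(j)}g_j(x_k),\qquad
(a_k^{(j)},\theta_k^{(j)})\doteq
\begin{cases}
(\nabla g_j(x_k),\,1-\delta_k), & j\in E\cup\bar I_1^{(k)},\\
(\nabla g_j(x_{\kappa(k,j)}),\,1), & j\in\bar I_2^{(k)}.
\end{cases}
$$

Of the optimality conditions for (2.1), we need only

$$
B_kd_k+\nabla f(x_k)=\sum_{j=1}^m u_k^{(j)}a_k^{(j)},\tag{2.2}
$$

$$
t_k^{(j)}=0\ \ (j\in E),\qquad t_k^{(j)}\ge0,\quad u_k^{(j)}\ge0,\quad u_k^{(j)}t_k^{(j)}=0\ \ (j\in I).\tag{2.3}
$$

If $d_k=0$ and $\delta_k<1$, then $u_k^{(j)}=0$ on $\bar I_2^{(k)}$, and (2.2), (2.3) reduce to the Karush-Kuhn-Tucker (KKT) conditions of (1.1). The algorithm stops in this case. As in [2], we analyse infinite runs, so that $d_k\ne0$ for all $k$.

The penalty parameters are updated by

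$$
r_{k+1}^{(j)}\doteq\max\left(\sigma_k^{(j)}r_k^{(j)},\ \frac{2m\,(u_k^{(j)}-v_k^{(j)})^2}{(1-\delta_k)\,d_k^TB_kd_k}\right),\qquad j=1,\dots,m,\tag{2.4}
$$

where, for some $\zeta>0$,

$$
0<\sigma_k^{(j)}\le1,\qquad\sum_{k=0}^\infty\bigl[1-(\sigma_k^{(j)})^\zeta\bigr]<\infty.\tag{2.5}
$$

The square in (2.4) is missing from formula (2.10) of [2]. This is a misprint, since the square is present where the formula is applied in the proof of Theorem 2.6 there. With $R_k\doteq\operatorname{diag}(r_k)$, the update gives at once

$$
\|R_{k+1}^{-1/2}(u_k-v_k)\|^2=\sum_{j=1}^m\frac{(u_k^{(j)}-v_k^{(j)})^2}{r_{k+1}^{(j)}}\le\tfrac12(1-\delta_k)\,d_k^TB_kd_k.\tag{2.6}
$$

We write the augmented Lagrangian in the standard form

$$
\Phi_r(x,v)\doteq f(x)+\sum_{j=1}^m\frac{w_j^2-v_j^2}{2r_j},\qquad
w_j\doteq\begin{cases}v_j-r_jg_j(x), & j\in E,\\ \max(0,\,v_j-r_jg_j(x)), & j\in I.\end{cases}
$$

Expanding $w_j^2$ recovers formula (2.7) of [2]. Since $\tau\mapsto\max(0,\tau)^2$ is continuously differentiable, we have

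$$
\nabla_x\Phi_r=\nabla f(x)-\sum_{j=1}^m w_j\nabla g_j(x),\qquad
\frac{\partial\Phi_r}{\partial v_j}=-c_j,\quad\text{where } c_j\doteq\frac{v_j-w_j}{r_j}.\tag{2.7}
$$

In particular, $\Phi_r(x,v)$ and $\nabla\Phi_r(x,v)$ are jointly continuous in $(x,v,r)\in\mathbb R^{n+m}\times(0,\infty)^m$. Put

$$
z_k\doteq\begin{pmatrix}x_k\\v_k\end{pmatrix},\qquad
p_k\doteq\begin{pmatrix}d_k\\u_k-v_k\end{pmatrix},\qquad
\phi_k(\alpha)\doteq\Phi_{r_{k+1}}(z_k+\alpha p_k).
$$

The next iterate is $z_{k+1}\doteq z_k+\alpha_kp_k$, with $\alpha_k$ computed by the following line search. The queue lengths $l(k)\in\{0,\dots,k\}$ need only satisfy $k-l(k)\to\infty$. This includes every choice with $l(k)\le L$ for a constant $L$, which is the setting of [2].

**Algorithm 2.1.** The constants $\beta\in(0,1)$ and $\mu\in(0,\frac12)$ are the same for all $k$. Begin with $\alpha=1$.

1) Return $\alpha_k\doteq\alpha$ if
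$$
\phi_k(\alpha)\le\max_{k-l(k)\le i\le k}\phi_i(0)+\mu\alpha\phi_k'(0).\tag{2.8}
$$

2) Otherwise replace $\alpha$ by $\max(\beta\alpha,\hat\alpha)$ and repeat Step 1), where
$$
\hat\alpha\doteq\frac{-\frac12\alpha^2\phi_k'(0)}{\phi_k(\alpha)-\phi_k(0)-\alpha\phi_k'(0)}.
$$

We first show that $p_k$ is a descent direction, whatever the value of $\varrho_k$.

**Theorem 2.2.** *If $d_k\neq0$ and $\delta_k<1$, then $\phi_k'(0)\le-\frac12d_k^TB_kd_k$.*

*Proof.* We omit the index $k$, write components as subscripts, and evaluate $g_j$, $w_j$ and $c_j$ at $(x_k,v_k)$ with $r=r_{k+1}$. Let $y_j\doteq u_j-v_j$. For $j\in\bar I_2$ we have $v_j\le0<g_j$ and hence $w_j=0$. Thus $w_j\nabla g_j=w_ja_j$ for every $j$, and (2.2), (2.7) give

$$
\phi'(0)=-d^TBd+\sum_{j=1}^m\bigl[(u_j-w_j)\,a_j^Td-c_jy_j\bigr].\tag{2.9}
$$

Consider the slack $s_j\doteq g_j-c_j=\bigl(w_j-(v_j-r_jg_j)\bigr)/r_j$. It vanishes for $j\in E$, while $s_j\ge0$, $w_j\ge0$ and $w_js_j=0$ for $j\in I$. Together with (2.3), this yields for every $j$

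$$
(u_j-w_j)(a_j^Td+\theta_jc_j)=(u_j-w_j)(t_j-\theta_js_j)=-\theta_ju_js_j-w_jt_j\le0.\tag{2.10}
$$

Since $u_j-w_j=y_j+r_jc_j$ and $0<1-\delta\le\theta_j\le1$, the $j$-th term of the sum in (2.9) is therefore at most

$$
-\theta_jr_jc_j^2-(1+\theta_j)c_jy_j\ \le\ \frac{(1+\theta_j)^2\,y_j^2}{4\theta_jr_j}\ \le\ \frac{y_j^2}{(1-\delta)\,r_j}.
$$

By (2.6), these bounds add up to at most $\frac12d^TBd$. $\square$

It follows that the line search is well defined. A rejected $\alpha$ satisfies $\phi_k(\alpha)>\phi_k(0)+\mu\alpha\phi_k'(0)$, whence $0<\hat\alpha<\alpha/(2-2\mu)$. So the trial steps decrease geometrically. All sufficiently small steps satisfy (2.8) because $\phi_k'(0)<0$, and the search ends with some $\alpha_k\in(0,1]$.

We can now state the main result.

**Theorem 2.3.** *Consider an infinite run of the SQP algorithm above. Suppose that there are constants $\gamma>0$ and $\bar\delta<1$ such that*

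*(i) $d_k^TB_kd_k\ge\gamma\|d_k\|^2$ for all $k$,*

*(ii) $\delta_k\le\bar\delta$ for all $k$,*

*(iii) $\{x_k\}$ and $\{u_k\}$ are bounded.*

*Then, for every $\varepsilon>0$, infinitely many indices $k$ satisfy both*

*a) $\|d_k\|\le\varepsilon$,*

*b) $\|R_{k+1}^{-1/2}(u_k-v_k)\|\le\varepsilon$.*

This contains Theorem 2.6 of [2]. That theorem assumes in addition that $\{d_k\}$ and $\{B_k\}$ are bounded and that

$$
\varrho_k\ge\frac1{\gamma(1-\bar\delta)^2}\Bigl\|\sum_{j\in\bar I_1^{(k)}}v_k^{(j)}\nabla g_j(x_k)\Bigr\|^2\quad\text{for all }k.\tag{2.11}
$$

We also make no use of the constraint qualification assumed throughout [2].

*Proof.* Each $v_{k+1}$ is a convex combination of $v_k$ and $u_k$, so $\{v_k\}$ is bounded. By (2.2) and (iii), $\|B_kd_k\|\le C$ for some constant $C$, and thus

$$
\gamma\|d_k\|^2\le d_k^TB_kd_k\le C\|d_k\|.
$$

Hence $\{z_k\}$ and $\{p_k\}$ are bounded. Moreover, the right-hand side of (2.6) is at most $\frac12C\|d_k\|$, so it suffices to prove that $\liminf_k\|d_k\|=0$.

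Suppose not. As no $d_k$ vanishes, (i) and Theorem 2.2 provide an $\eta>0$ with

$$
d_k^TB_kd_k\ge2\eta,\qquad\phi_k'(0)\le-\eta\qquad\text{for all }k.
$$

By (ii), the second entry of the maximum in (2.4) is then bounded. Since $\sigma_k^{(j)}\le1$, so is $\{r_k\}$. Fix $j$. By (2.5), the products $\pi_k\doteq\prod_{i<k}\sigma_i^{(j)}$ decrease to a positive limit. The sequence $r_k^{(j)}/\pi_k$ is therefore bounded, and it is non-decreasing by (2.4). Hence $r_k^{(j)}$ converges to a positive limit.

All points $(z_k+\alpha p_k,r_i)$ with $\alpha\in[0,1]$ and $i,k\ge0$ thus lie in one compact subset of $\mathbb R^{n+m}\times(0,\infty)^m$, on which $\Phi$ and $\nabla\Phi$ are uniformly continuous. Consequently $\{\phi_k(0)\}$ is bounded,

$$
\phi_{k+1}(0)-\phi_k(\alpha_k)=\Phi_{r_{k+2}}(z_{k+1})-\Phi_{r_{k+1}}(z_{k+1})\to0,\tag{2.12}
$$

and there is an $\bar\alpha\in(0,1]$, independent of $k$, such that

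$$
\phi_k'(\alpha)\le\phi_k'(0)+(1-\mu)\eta\le\mu\phi_k'(0)\qquad\text{for }0\le\alpha\le\bar\alpha.
$$

Integration shows that every trial step $\alpha\le\bar\alpha$ passes the test (2.8). The first trial step is $1$, and each later one is at least $\beta$ times a rejected one. So $\alpha_k\ge\beta\bar\alpha$, and (2.8), (2.12) give

$$
\phi_{k+1}(0)\le\sup_{i\ge k-l(k)}\phi_i(0)-\mu\beta\bar\alpha\eta+o(1).\tag{2.13}
$$

Since $k-l(k)\to\infty$, the supremum converges to the finite number $\phi^*\doteq\limsup_k\phi_k(0)$. Taking upper limits in (2.13), we obtain $\phi^*\le\phi^*-\mu\beta\bar\alpha\eta$, a contradiction. $\square$

Boundedness of the matrices is used only for the passage to a KKT point.

**Corollary 2.4.** *If the assumptions of Theorem 2.3 hold and $\{B_k\}$ is bounded, then some accumulation point of $\{(x_k,u_k)\}$ is a KKT point of (1.1).*

*Proof.* Choose a subsequence along which $d_k\to0$ and $(x_k,u_k)\to(x^*,u^*)$. The vectors $a_k^{(j)}$ are bounded. For large $k$ in the subsequence and $j\in\bar I_2^{(k)}$, we therefore have $t_k^{(j)}>\varepsilon_0/2$ and hence $u_k^{(j)}=0$. So (2.2) holds with $\nabla g_j(x_k)$ in place of $a_k^{(j)}$, and in the limit

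$$
\nabla f(x^*)=\sum_{j=1}^m u_j^*\nabla g_j(x^*).
$$

Since $\theta_k^{(j)}\ge1-\bar\delta$, we also have $t_k^{(j)}/\theta_k^{(j)}\to g_j(x^*)$ along the subsequence. Feasibility, the sign conditions and complementarity now follow from (2.3). $\square$

## 3 Conclusions and Discussions

We have derived the convergence theorem of Dai and Schittkowski from the optimality conditions of the subproblem and elementary calculus, under fewer assumptions.

The descent estimate, which [2] quotes from [10], comes from inequality (2.10). This avoids condition (2.11) and, under assumption (i), improves the bound on $\phi_k'(0)$ from $-\frac14\gamma\|d_k\|^2$ to $-\frac12\gamma\|d_k\|^2$. Assertion b), for which [2] also refers to [10], is read off from the penalty update.

The three auxiliary lemmas of [2] are no longer needed. A bounded monotone sequence takes the place of Lemma 2.3 there, and also shows that the limiting penalty parameters are positive. The continuity asserted in Lemma 2.4 is evident once the merit function is written without variable index sets. The upper limit in (2.13) replaces the induction of Lemma 2.5 and allows unbounded queues, provided that $k-l(k)\to\infty$.

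Like the original theorem, our result concerns a subsequence of the iterates and presupposes exact function and gradient values. It does not cover the noisy evaluations studied numerically in [2].
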